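# Cooperating with Many Ad Hoc Teammates When Only Some Are Markovian

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an agent that joins $m$ teammates in a repeated cooperative game. An unknown subset of the teammates are Markovian, with unknown policies and unknown relevant features. The rest are arbitrary and may collude. We give an algorithm, LCT, whose return comes within $\epsilon$ of what an agent could guarantee if it were told which teammates are Markovian and what their policies are. LCT needs $\tilde O(HmNB/\epsilon^2)$ steps, where $N$ and $B$ bound the feature values and actions of a single teammate and $H$ is a bias span. This is optimal up to logarithmic factors, even for teams known to be entirely Markovian with known features. The result extends the targeted optimality and safety theorem of Chakraborty and Stone from one teammate to any number, a problem they left open.

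**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, Mixed teams, Sample complexity, Lower bounds

## 1. INTRODUCTION

An ad hoc agent has to work with teammates that it did not design and has never met [22]. Chakraborty and Stone [5] study this problem for one teammate in a repeated cooperative game with action set $A$. Their teammate is *Markovian*: its policy is a function of the first $K$ of $n$ given features of the history, with $K$ unknown. Let $N_K$ be the number of values of those features, and let $T$ be the $\epsilon$-return mixing time of the optimal policy. Under a gap assumption, their algorithm LCM comes within $5\epsilon$ of the optimal return $U^*$, with probability $1-4\delta$, after

$$O\Big(\frac{N_Kn^3T^3}{\epsilon^7}\log\frac{nN_K|A|}{\delta}\,\log^2\frac1\delta\Big) \tag{1}$$

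steps. Restarts remove the assumption, and a further modification secures the maximin value of the game against any other teammate. They name larger teams as a problem for future work.

Two natural extensions fail. The first merges the $m$ teammates into one. The merged teammate can have $N^m$ states. Moreover, one erratic member makes it non-Markovian, and then only the security value is promised. For example, let everyone play a bit, and let the payoff be the fraction of teammates who match the agent. If all teammates but one copy the agent's previous bit, a return of $1-1/m$ is available, while the security value is $1/2$.

The second extension models and tests each teammate separately. Suppose the agent can take a sure payoff of $0.4$, or a payoff of $1$ if two given teammates play different bits. If those two share a fair coin and always play the same bit, each looks exactly like a Markovian teammate when examined alone. The agent expects $1/2$ and receives $0$.

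We propose "Learning to Cooperate with a Team" (LCT), which has three properties.

1. *Optimality in mixed teams.* LCT approaches the return that an informed agent can guarantee by leading the Markovian teammates while guarding against all the others. Targeted optimality and safety are the two extreme cases.

2. *Optimal sample complexity.* LCT is within $\epsilon$ of this return after $\tilde O(HmNB/\epsilon^2)$ steps. A matching lower bound holds when all teammates are Markovian and their relevant features are known. In the worst case, therefore, unknown features and colluding teammates together cost only logarithmic factors.

3. *Weaker assumptions on features.* The features need not have the Markov property, and they need not be ordered. If each Markovian teammate uses an unknown set of $d$ out of $n$ binary features, with $d$ unknown, then $N$ is replaced by $O((2n)^d)$. For each fixed $d$, the dependence $mn^d$ is necessary.

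For one teammate, our bound replaces (1) by $\tilde O\big(N_K|A|(T/\epsilon+1/\epsilon^2)\big)$, with no gap assumption and no dependence on $n$. The one parameter in which it is worse is $|A|$, which enters (1) logarithmically. Our results concern samples only: the planning step of LCT is a finite but exponential computation.

Section 2 defines the benchmark. Section 3 presents the core of LCT under a simplifying assumption, and Section 4 removes that assumption. Section 5 gives lower bounds, Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the Appendix.

## 2. BACKGROUND AND CONCEPTS

The agent has a finite action set $A_0$. Teammate $j\in\{1,\dots,m\}$ has an action set $A_j$ of size at most $B$, where $B\ge2$. At step $t$ the agent plays $a_t$, and the teammates simultaneously play $b_t=(b_{t,1},\dots,b_{t,m})$. All actions are then observed, and the team receives $u_t=u(a_t,b_t)\in[0,1]$, where $u$ is known.

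We write $\eta_t$ for the history before step $t$, and $\eta ab$ for the history $\eta$ extended by $(a,b)$. The *return* is the average payoff. The *shortfall* from a number $g$ over a set of steps is the sum of $g-u_t$ over those steps. Here $\log$ is base 2, and $\tilde O$ hides powers of logarithms of the displayed parameters and of $1/\delta$.

A *team* is any map $Q$ from histories to distributions on $A_1\times\dots\times A_m$. It may depend on the agent's algorithm, and it may correlate the teammates' actions. Given the history, $a_t$ and $b_t$ are independent. The *security value* is $SV=\max_x\min_b\mathbb E_{a\sim x}u(a,b)$.

A *feature* is a known finite-valued function of the history. A teammate is *Markovian* if it draws its action, using private randomness, from a distribution determined by the values of its *relevant* features. In [5] the relevant features must also have the *Markov property*, meaning that their current values and the joint action determine their next values. Our upper bound does not need this property, and our lower bounds satisfy it.

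It is convenient to break policies into small pieces. A *context* $c=(j,E)$ consists of a teammate $j$ and a set $E$ of histories, at which $c$ is *active*. A typical $E$ is the set of histories at which certain features take certain values. The context is *valid*, with *law* $\pi_c$, if for every $\eta\in E$ the action $b_j$ has distribution $\pi_c$ under $Q(\eta)$ and is independent of the other teammates' actions.

The agent is given a finite or infinite list of contexts. They may overlap, any of them may be invalid, and no law is known. Section 4 builds the lists that correspond to ordered and unordered features.

We now define the benchmark. Let $\mathcal V$ be a finite set of valid contexts from the list. Call a history *possible* if, throughout it, whenever some $c=(j,E)\in\mathcal V$ was active, $j$ played an action in the support of $\pi_c$. Actual play is almost surely possible. Let $J(\eta)$ be the set of teammates having a context of $\mathcal V$ active at $\eta$. For a function $v$ on possible histories, put

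$$(\mathcal Tv)(\eta)=\max_{x\in\Delta(A_0)}\ \min_{b_{-J(\eta)}}\ \mathbb E\big[u(a,b)+v(\eta ab)\big].$$

Here $a\sim x$, the teammates in $J(\eta)$ draw independently from their laws, and the minimum is over the joint action of all other teammates.

An agent that knows $\mathcal V$ and its laws can guarantee the expected $T$-step return $U_T(\mathcal V)=\inf_\eta(\mathcal T^T0)(\eta)/T$ from every possible history. We call $U(\mathcal V)=\sup_TU_T(\mathcal V)$ the *informed value*. It equals $SV$ when $\mathcal V$ is empty. It equals $U^*$ when $\mathcal V$ describes every teammate completely and the induced MDP is unichain.

The time needed to approach this value is measured by the following notion. A *certificate* for $\mathcal V$, with *value* $g\le1$ and *span* $H\ge1$, is a function $h$ from possible histories to $[0,H]$ such that

$$\mathcal Th\ \ge\ g+h. \tag{2}$$

It has *rank at most* $r$, where $r\ge1$, if $\mathcal V$ lies among the first $r$ contexts of the list.

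As in [5], the $\epsilon$-*return mixing time* of a stationary policy is the least $T$ such that, from every state and over every horizon of at least $T$ steps, its expected return is within $\epsilon$ of its long-run return. The next lemma shows that certificates cover the usual horizon parameters.

**Lemma 2.1.**

*(a) For every $\mathcal V$ and $T$ there is a certificate with value $U_T(\mathcal V)$ and span $T$.*

*(b) Suppose that all teammates are Markovian, their relevant features have the Markov property, $\mathcal V$ describes their policies completely, and the induced MDP is unichain with optimal bias $h^*$. Then there is a certificate with value $U^*$ and span $\max\{1,\max h^*-\min h^*\}$.*

*(c) In the setting of (b), if the optimal policy has $\epsilon$-return mixing time $T$, there is a certificate with value $U^*-\epsilon$ and span $\max\{1,6\epsilon T\}$.*

## 3. AUDIT

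The core of LCT is a procedure called AUDIT. We give an overview (Section 3.1), and then describe how it selects actions (Section 3.2) and how it assigns blame (Section 3.3).

### 3.1 High level idea behind AUDIT

The inputs are a target $g\in[0,1]$, a rate $\lambda\in(0,1/2]$, a horizon $L$, a number of contexts $1\le r\le L$, and an error probability $\delta'\in(0,1)$. A run may start at any time and lasts at most $L$ steps. For now we suppose that the inputs are suitable.

**Assumption 1.** *Some certificate of rank at most $r$, with value $g^\circ$ and span $H$, satisfies $g\le g^\circ-3\lambda H$.*

AUDIT plans optimistically, relying on whichever contexts help it reach the target. After each step it divides the difference between plan and outcome among the contexts it relied on. A context that accumulates too much blame is dismissed. Thus no context can do much harm, whether or not it is valid. The main work is to show that valid contexts are never dismissed.

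Set

$$\beta=B\ln(L+1)+\ln(L^2/\delta'),\qquad \tau=25\beta(2+\log L).$$

Each of the first $r$ contexts $c=(j,E)$ has a sample, an account and a confidence set $P_c$. Initially these are empty, zero and $\Delta(A_j)$ respectively. Every step consists of three operations.

**A1.** Find the best proposal at $\eta_t$ (Section 3.2), and draw $a_t$ from its mixed action. The contexts named in the proposal are said to be *used* at this step.

**A2.** For each used context $(j,E)$, add the charge $\ln\rho_{t,j}$ (Section 3.3) to its account. If the account exceeds $\tau$, dismiss the context for the rest of the run.

**A3.** For each used context $c=(j,E)$, append $b_{t,j}$ to its sample. If the sample size $k$ is now a power of two, set $P_c=\{p:k\,\mathrm{KL}(\hat p\,\|\,p)\le\beta\}$, where $\hat p$ is the empirical distribution of the sample.

### 3.2 Action selection

A *proposal* at a history $\eta$ consists of:

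- a mixed action $x$ and a set $J$ of teammates, possibly empty;
- for each $j\in J$, an undismissed context $c_j$ of teammate $j$ that is active at $\eta$, and a prediction $p_j\in P_{c_j}$.

AUDIT evaluates proposals by backward induction. Put $W=1$ at histories $L$ steps after the start of the run. At earlier histories, put

$$\widehat W(\eta)=\min_{\text{proposals}}\ \max_{b_{-J}}\ \mathbb E\big[e^{\lambda(g-u(a,b))}\,W(\eta ab)\big],\qquad W(\eta)=\min\{2,\max\{1,\widehat W(\eta)\}\}. \tag{3}$$

The expectation is over independent $a\sim x$ and $b_j\sim p_j$ for $j\in J$. The minimum is attained, by compactness. The *best proposal* is a minimizer, with ties broken by a fixed rule. The function $W$ changes only when a confidence set changes or a context is dismissed.

The exponential in (3) makes the outcome of a step factor into one term per teammate. The next lemma shows that the margin $3\lambda H$ in Assumption 1 pays for this change of criterion.

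**Lemma 3.1.** *Let Assumption 1 hold, with a certificate for $\mathcal V$. Suppose every $c\in\mathcal V$ is undismissed and has $\pi_c\in P_c$. Then $\widehat W(\eta)\le W(\eta)$ at every possible history $\eta$ at which (3) applies.*

### 3.3 Assigning blame

With $W$ and the proposal of step $t$, define

$$Z_t(a,b)=e^{\lambda(g-u(a,b))}\,W(\eta_tab)/W(\eta_t).$$

After the step, substitute the observed actions of the teammates outside $J$. Average over the remaining actions as the proposal predicted, and call the result $Y_t$.

Now replace the predicted actions by the observed ones, one at a time: first the agent's, and then those of $j\in J$ in increasing order. Each replacement multiplies the average by some factor. Call this factor $\rho_{t,0}$ for the agent and $\rho_{t,j}$ for teammate $j$. Then

$$Z_t(a_t,b_t)=Y_t\,\rho_{t,0}\prod_{j\in J}\rho_{t,j}. \tag{4}$$

Any two values of $Z_t$ have ratio at most $2e^\lambda<4$, so each factor $\rho$ lies in $[1/4,4]$.

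Teammate $j$ is charged for the effect of its action *given the actions substituted before it*. This is what exposes collusion. In the shared-coin example of Section 1, the second teammate is charged every time the agent bets on different bits. The action under a valid context, in contrast, is independent of everything substituted before it, so the other teammates cannot frame it.

**Lemma 3.2.** *For any team, with probability at least $1-2\delta'$, every valid context $c$ among the first $r$ remains undismissed and has $\pi_c\in P_c$ throughout the run.*

Multiplying (4) over time gives the guarantee of AUDIT.

**Lemma 3.3.** *For any team, if Assumption 1 holds, then with probability at least $1-3\delta'$ the shortfall from $g$ over every initial segment of the run is at most $2r\tau/\lambda$.*

Both probabilities are conditional on the history at which the run starts.

## 4. REMOVING DEPENDENCE ON ASSUMPTION 1

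LCT receives only the game, the list of contexts, and $\epsilon,\delta\in(0,1)$. It runs in phases $i=0,1,2,\dots$, where phase $i$ lasts $L=2^i$ steps. In phase $i$ it sets $\delta'=\delta/(8L^2)$, defines $\tau$ as above, and puts

$$D=\Big\lfloor\frac{\epsilon L}{160(i+1)^3}\Big\rfloor,\qquad \bar D=2(i+1)D,\qquad r(\lambda)=\Big\lfloor\frac{\lambda D}{2\tau}\Big\rfloor .$$

The *roster* consists of those rates $\lambda\in\{2^{-1},\dots,2^{-(i+1)}\}$ for which $r(\lambda)\ge1$. If the roster is empty, LCT plays arbitrarily for the phase. If the list has fewer than $r(\lambda)$ contexts, all of them are taken.

A *trial* with target $g$ goes through the roster in order. For each $\lambda$ it starts a fresh run of AUDIT with inputs $g,\lambda,L,r(\lambda),\delta'$, and it abandons the run once that run's shortfall from $g$ exceeds $D$. The trial *fails* if every run has been abandoned. It *succeeds* if it completes its allotted steps without failing. At all times, its shortfall from $g$ is at most $(i+1)(D+1)\le\bar D$.

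Targets are chosen by a search. Each phase starts with $G=1$ and $w=1$, and repeats the following until the phase ends.

**S1.** Hold a trial with target $\max\{G-w,0\}$, allotting it $\bar D/w$ steps.

**S2.** If it succeeds, halve $w$. If it fails, replace $G$ by $G-w$ and then double $w$.

A trial with target $0$ cannot fail, so $w\le1$ throughout. Targets far below $G$ are held only briefly, which keeps the search cheap.

**Lemma 4.1.** *Let $g'\in[0,1]$. Suppose that the roster of phase $i$ is nonempty and that no trial in this phase with target at most $g'$ fails. Then the shortfall from $g'$ over every initial segment of the phase is at most $\epsilon L/(4(i+1))$.*

We can now state the main result.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every team, the following holds with probability at least $1-\delta$. For every certificate, with value $g$, span $H$ and rank at most $r$, and for every $t\ge1$, LCT satisfies*

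$$\sum_{s=1}^t(g-u_s)\ \le\ \frac{\epsilon t}{2}+\frac{C\,Hr\,\big(B+\ln(1/\delta)\big)\log^6(2t)}{\epsilon}.$$

*In particular, the return is at least $g-\epsilon$ at all times after $\tilde O(HrB/\epsilon^2)$ steps. On the same event, the limit inferior of the return is at least $U(\mathcal V)$ for every finite set $\mathcal V$ of valid contexts from the list.*

The bound does not involve the number of joint states, the number of joint actions, or $|A_0|$.

### Achieving targeted optimality

For teammate $j$ and a set of features, form one context for each joint value of those features. If $j$ is Markovian and the set contains its relevant features, these contexts are all valid, and together they describe its policy. Different teammates may have different features.

**Corollary 4.3.** *Let an unknown subset of the teammates be Markovian and the rest arbitrary. Take any certificate, with value $g$ and span $H$, for the policies of the Markovian teammates. With probability at least $1-\delta$, the return of LCT is at least $g-\epsilon$ after $\tilde O(HrB/\epsilon^2)$ steps, where $r$ is as follows.*

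*(a) Known features. Suppose the agent is given, for each $j$, a feature set with $N_j$ values that determines the policy of $j$ if $j$ is Markovian. Then $r=\sum_jN_j$.*

*(b) Ordered features. Suppose each Markovian teammate depends on a prefix of its feature list having at most $N$ values, with $N$ unknown. Then $r=4mN$.*

*(c) Unordered features. Suppose each Markovian teammate depends on at most $d$ of $n$ features having at most $v$ values each, with $d$ unknown. Then $r=m\sum_{k\le d}\binom nkv^k$.*

For (a), list the given contexts. For (b), take $\ell=0,1,2,\dots$ in turn, and for each teammate list the contexts of its longest prefix with at most $2^\ell$ values. At most $4mN$ contexts are listed up to and including $\ell=\lceil\log N\rceil$. For (c), list the contexts of all feature sets in order of size. Alternating the last two lists gives (b) and (c) at once, with $r$ doubled.

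With $m=1$, part (b) and Lemma 2.1(c) give a return of at least $U^*-2\epsilon$ after $\tilde O\big(N_K|A|(T/\epsilon+1/\epsilon^2)\big)$ steps, as stated in Section 1.

### Achieving safety

Safety needs no separate mechanism. For $\mathcal V=\emptyset$, the function $h=0$ is a certificate with value $SV$, span $1$ and rank at most $1$. Against every team, therefore, the return is at least $SV-\epsilon$ at all times after $\tilde O(B/\epsilon^2)$ steps, with probability at least $1-\delta$. Theorem 4.2 also covers a teammate that is predictable in some contexts and arbitrary in others.

## 5. LOWER BOUNDS

With $\delta=\epsilon$, Corollary 4.3 gives an expected return above $g-2\epsilon$. Say that a family of teams *requires* $t_0$ steps if, for every agent and every $t\le t_0$, some team in the family holds the expected $t$-step return to at most $g-2\epsilon$.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $m,N,H\ge2$ and $\epsilon\le1/128$. In each case below there are a game, features, a number $g$ and a family of teams. In every team of the family, all teammates are Markovian, their features have the Markov property, and there is a certificate with value $g$ and span $H$.*

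*(a) Let $B\ge6$. Each teammate has at most $B$ actions and known relevant features with at most $N$ values. The family requires $cHmNB/\epsilon^2$ steps.*

*(b) Let $(m-1)(N-1)\ge8$. Each teammate has two actions and ordered features, and the numbers of values of the relevant prefixes sum to at most $m+N$. The family requires $cHmN/\epsilon^2$ steps.*

*(c) Let $1\le d\le n$ and $(m-1)\binom nd\ge8$. Each teammate has two actions and depends on at most $d$ of its $n$ binary features. The family requires $cHm\binom nd/\epsilon^2$ steps.*

Part (a) matches Corollary 4.3(a) and (b) up to logarithms. Its construction gives the agent $2^{\Theta(B)}$ actions, so it does not exclude a better dependence on $B$ when $A_0$ is small. Part (b) shows that, when the relevant prefixes are unknown, $mN$ cannot be replaced by the sum of their sizes. Part (c) matches Corollary 4.3(c) for binary features, binary teammate actions and fixed $d$.

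Our analysis uses the simultaneity of moves, and polynomial dependence on $m$ is impossible without it.

**Proposition 5.2.** *Let $m$ be even, and let non-Markovian teammates see all other current actions before moving. There is a game in which half the teammates toss fair coins and an informed agent obtains expected return $1/2$, but every uninformed agent has expected $t$-step return at most $t/\binom m{m/2}$ against some such team.*

## 6. RELATED WORK

The closest work is [5], which supplies the problem. Its authors treat several memory-bounded agents in [6], with targeted optimality when all of them are memory-bounded and safety otherwise. Agmon and Stone [2] lead several teammates whose behavior model is known. Responding well to a target class while guarding against the remaining players is the "guarded optimality" criterion of Powers, Shoham and Vu [19]. They consider stationary and bounded-memory players, and model the latter on joint histories, whose number is exponential in the number of players. We obtain a guarantee of this kind for general unknown features, with optimal sample complexity.

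For one opponent with unknown memory, Masoumian and Wright [17] obtain regret $\tilde O(n(HN_K|A|)^{3/2}\sqrt t)$, which corresponds to $\tilde O(n^2(HN_K|A|)^3/\epsilon^2)$ steps. Our bound in that case is $\tilde O(HN_K|A|/\epsilon^2)$, although LCT takes $\epsilon$ as an input and their algorithm does not. Methods for selecting a state representation [16, 18] and minimax tabular methods [26] would pay for the joint state space of the team. They also need the whole team to be Markovian.

When every teammate is Markovian, our problem is closely related to learning a factored MDP. The average-reward regret bounds in [25, 23, 21] sum one term per factor, or per candidate parent set, each scaled by a diameter or span. In the worst case, the resulting sample complexities are quadratic in both quantities, whereas Theorem 4.2 is linear in both. Near-optimal leading terms are known for episodic problems with known structure [7]. The structure learners of [9, 21] are given a bound on $d$. None of these works allows adversarial factors.

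Lim, Xu and Mannor [13] study tabular MDPs in which unknown state-action pairs are adversarial. Trusting a component until it fails a test, and planning for the worst afterwards, is their idea. Learning against arbitrary opponents has also been studied in average-reward games [24] and episodic games [4, 14, 15]. The tabular bounds there are polynomial in the number of joint states, so they are exponential in $m$ here. The benchmark of [15] can exceed ours, because it restricts the opponent to the mixed actions it actually used. We know of no earlier bound polynomial in $m$ for mixed teams with general features.

Several tools are borrowed. Optimism with updates at doubling counts follows [12], clipping the value function follows [10], and the exponential criterion is that of risk-sensitive control [11]. The accounts are betting tests, related to the bettors of [4] and to the blame functions of Alon et al. [3], who identify one deviator from a known strategy profile. Abandoning a learner that misses its promised performance appears in [16, 1]. The lower bounds use standard Assouad and bandit arguments. The step specific to this paper is to combine (3) with the factorization (4), so that each context's share of the shortfall is also a valid test of that context under collusion.

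## 7. CONCLUSION AND FUTURE WORK

LCT extends targeted optimality and safety to teams of any size, and to every mixture of Markovian and arbitrary teammates. Its sample complexity is linear in the team size and optimal up to logarithmic factors.

We leave two questions open. The first is to find classes of games and features for which (3) can be solved in polynomial time. The second is to determine the dependence on $B$ when the agent has few actions.

## APPENDIX

We use the following standard facts.

- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$.
- *Method of types* [8]. The empirical distribution $\hat p$ of $k$ independent draws from a distribution $\pi$ on at most $B$ points satisfies $\Pr(k\,\mathrm{KL}(\hat p\|\pi)>\beta)\le(k+1)^Be^{-\beta}$.
- *Hellinger distance.* The metric $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $\mathrm{Hel}^2(p,q)\le\min\{2,\mathrm{KL}(p\|q)\}$.
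- *Pinsker's inequality.* Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

### A. Proof of Lemma 2.1

(a) Write $g=U_T(\mathcal V)$ and $M_\ell=\mathcal T^\ell0$. Let $h=\max_{0\le\ell<T}(M_\ell-\ell g)$, which takes values in $[0,T]$. The operator $\mathcal T$ is monotone and commutes with adding constants, so

$$\mathcal Th\ \ge\ g+\max_{1\le\ell\le T}(M_\ell-\ell g)\ \ge\ g+h.$$

The last inequality uses $M_T-Tg\ge0=M_0$.

(b) Here $\mathcal T$ is the Bellman operator of the induced MDP, and $\mathcal Th^*=U^*+h^*$ [20]. Shift $h^*$ to have minimum zero.

(c) Let $P$ be the transition matrix of the optimal policy, and let $V_\ell$ be its expected $\ell$-step total payoff. For $0\le\ell<T$ we have $V_\ell=V_{\ell+T}-P^\ell V_T$. Hence

$$|V_\ell-\ell U^*|\le\epsilon(\ell+T)+\epsilon T\le3\epsilon T.$$

So $h=\frac1T\sum_{\ell<T}(V_\ell-\ell U^*)$ takes values in an interval of length $6\epsilon T$. Also $\mathcal Th-h\ge V_1+Ph-h=V_T/T\ge U^*-\epsilon$. Shift $h$ to have minimum zero. ∎

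### B. Proofs for Section 3

**Proof of Lemma 3.1.** Let $h$ be the certificate, and put $W^*=1+\lambda(H-h)$. Since $3\lambda H\le g^\circ-g\le1$, we have $1\le W^*\le1+\lambda H\le2$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives

$$e^{\lambda(g-u(a,b))}W^*(\eta ab)\ \le\ W^*(\eta ab)+\lambda(g-u(a,b))+\lambda^2H+2\lambda^2 .$$

At a possible history $\eta$, consider the proposal that takes $J=J(\eta)$, uses contexts of $\mathcal V$ with their true laws, and plays the maximizing $x$ in $(\mathcal Th)(\eta)$. It is available by hypothesis. For every $b_{-J}$, inequality (2) and $H\ge1$ give

$$\mathbb E\big[e^{\lambda(g-u(a,b))}W^*(\eta ab)\big]\ \le\ W^*(\eta)+\lambda(g-g^\circ)+3\lambda^2H\ \le\ W^*(\eta). \tag{5}$$

Every successor with positive probability in this expectation is possible.

We show by backward induction that $W\le W^*$ on possible histories. At the horizon, $W=1\le W^*$. If the claim holds at the possible successors of $\eta$, then (5) gives $\widehat W(\eta)\le W^*(\eta)\le2$. So the upper clipping in (3) is inactive, and

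$$\widehat W(\eta)\le W(\eta)=\max\{1,\widehat W(\eta)\}\le W^*(\eta).\qquad∎$$

**Proof of Lemma 3.2.** Fix a valid context $c=(j,E)$ with law $\pi$. The history determines whether $c$ is used at a step. Its sample is therefore an initial part of an i.i.d. sequence with law $\pi$. Apply the method of types, with a union bound over at most $L$ sample sizes and $r\le L$ contexts. With probability at least $1-\delta'$, we get $\pi_c\in P_c$ throughout the run for every valid $c$. Call this event $\mathcal E$.

Consider a step $t$ at which $c$ is used with prediction $p$. By construction, $\rho_{t,j}=\rho(b_{t,j})$ for a function $\rho:A_j\to[1/4,4]$ with $\mathbb E_p\rho=1$. This function is determined by $\eta_t$, $a_t$ and the other teammates' actions. Conditional on all of these, $b_{t,j}$ has law $\pi$.

Put $\varphi=\sqrt\rho-1$, so that $\varphi\le1$, and put $\xi=\sqrt\pi-\sqrt p$. From $\mathbb E_p(1+\varphi)^2=1$ we get $\mathbb E_p\varphi=-\frac12\mathbb E_p\varphi^2$. Using $\pi=p+2\sqrt p\,\xi+\xi^2$ and $2yz\le y^2/2+2z^2$, we obtain

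$$\mathbb E_\pi\varphi=\mathbb E_p\varphi+2\sum\sqrt p\,\varphi\,\xi+\sum\xi^2\varphi\ \le\ -\tfrac12\mathbb E_p\varphi^2+\tfrac12\mathbb E_p\varphi^2+3\sum\xi^2 .$$

Hence $\mathbb E_\pi\sqrt\rho\le\exp(3\,\mathrm{Hel}^2(\pi,p))$.

It follows that the product, over the uses of $c$, of $\sqrt{\rho_{t,j}}\exp(-3\,\mathrm{Hel}^2(\pi,p))$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta'$ the account of every valid context is at all times at most

$$2\ln(r/\delta')+6\sum_{\text{uses so far}}\mathrm{Hel}^2(\pi,p). \tag{6}$$

Now suppose that $\mathcal E$ also holds. The first use contributes at most $2\le4\beta$ to the sum in (6). If $P_c$ was last updated at sample size $k$, then both $\pi$ and $p$ are within Hellinger distance $\sqrt{\beta/k}$ of $\hat p$. So $\mathrm{Hel}^2(\pi,p)\le4\beta/k$. There are at most $k$ uses with this value of $k$, and $k$ takes at most $1+\log L$ values. Thus (6) is at most

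$$2\beta+24\beta(2+\log L)\le\tau,$$

and $c$ is never dismissed. ∎

**Proof of Lemma 3.3.** Given $\eta_t$ and $b_t$, the action $a_t$ has law $x$, so $\rho_{t,0}$ has conditional mean $1$. By Ville's inequality, with probability at least $1-\delta'$ every partial sum of the terms $\ln\rho_{t,0}$ is at most $\ln(1/\delta')$. Work on this event and on the event of Lemma 3.2.

Lemma 3.1 then gives $Y_t\le\widehat W(\eta_t)/W(\eta_t)\le1$ at every step. No account ever exceeds $\tau+\ln4$, whether or not its context is valid, because a dismissed context is not charged again. By (4), over any initial segment of the run,

$$\sum_t\ln Z_t(a_t,b_t)\ \le\ \ln(1/\delta')+r(\tau+\ln4).$$

With $W$ denoting the function in force at step $t$, we also have

$$\lambda(g-u_t)=\ln Z_t(a_t,b_t)+\ln W(\eta_t)-\ln W(\eta_{t+1}).$$

Over a stretch in which $W$ does not change, the last two terms telescope to at most $\ln2$. Each context causes at most $1+\log L$ confidence updates and one dismissal, so there are at most $1+r(2+\log L)$ stretches. Therefore

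$$\lambda\sum_t(g-u_t)\ \le\ \ln(1/\delta')+r(\tau+\ln4)+\big(1+r(2+\log L)\big)\ln2\ \le\ 2r\tau.\qquad∎$$

### C. Proofs for Section 4

**Proof of Lemma 4.1.** Let $y=G-g'$. A failed trial has target $G-w>g'$, so $y\ge0$ throughout the phase. Every target is at least $G-w=g'+y-w$. Hence the shortfall from $g'$ is at most:

- $\bar D$ in a failed trial;
- $\bar D+(w-y)\bar D/w=\bar D(2-y/w)$ in a successful trial;
- $2\bar D$ in the one unfinished trial.

Since $w$ starts at $1$ and never exceeds $1$, failures never outnumber successes. The total shortfall is therefore at most

$$2\bar D+\bar D\sum_{\text{successes}}(3-y/w).$$

A success has $\bar D/w\le L$, so successes occur with at most $i+1$ values of $w$. Between two successes with the same $w$ there is a failure with step $w/2$, which lowers $y$ by $w/2$. Since $y$ never increases and stays nonnegative, each value of $w$ has at most six successes with $y<3w$. Each of these contributes at most $3$ to the sum, and all other successes contribute at most $0$. The total is at most

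$$20(i+1)\bar D=40(i+1)^2D\le\frac{\epsilon L}{4(i+1)}.\qquad∎$$

**Proof of Theorem 4.2.** Phase $i$ contains at most $L$ runs of AUDIT. Apply Lemma 3.3 conditionally at the start of each run whose inputs satisfy Assumption 1. Its conclusion holds for all such runs, except with probability at most $\sum_i3L\delta'=\frac38\delta\sum_i2^{-i}<\delta$. This event does not refer to any particular certificate. Work on it, and fix a certificate with value $g$, span $H$ and rank at most $r$.

We claim that the shortfall from $g$ over any initial segment of phase $i$ is at most

$$\frac{\epsilon L}{4(i+1)}+\frac{3840\,(i+1)^3Hr\tau}{\epsilon}. \tag{7}$$

Suppose first that $D<4r\tau$. Then $L\le160(i+1)^3(4r\tau+1)/\epsilon\le800(i+1)^3r\tau/\epsilon$. The claim follows because the shortfall is at most $L$.

Suppose now that $D\ge4r\tau$. Let $\lambda$ be the least power of two that is at least $2r\tau/D$. Then $1/L\le\lambda\le1/2$ and $r(\lambda)\ge r$, so $\lambda$ is on the roster. Since $D\ge\epsilon L/(320(i+1)^3)$,

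$$3\lambda HL\ \le\ 12Hr\tau L/D\ \le\ 3840(i+1)^3Hr\tau/\epsilon .$$

Put $g'=g-3\lambda H$. If $g'<0$, the shortfall from $g$ is at most $3\lambda HL$, and (7) holds. Otherwise, in any trial with target at most $g'$, the run with rate $\lambda$ satisfies Assumption 1. Its shortfall stays at most $2r(\lambda)\tau/\lambda\le D$, so it is never abandoned and the trial does not fail. Lemma 4.1 bounds the shortfall from $g'$, and adding $3\lambda HL$ gives (7).

The phases begun by step $t$ have $i\le\log t$ and total length less than $2t$. In phase $i$ we have $\tau=O\big((B+\ln(1/\delta))(i+1)^2\big)$. Summing (7) over these phases gives the stated bound.

Because of the factor $1/(i+1)$ in (7), this sum is also $o(t)$. So the limit inferior of the return is at least the value of every certificate. By Lemma 2.1(a), it is at least $U(\mathcal V)$. ∎

### D. Proofs for Section 5

**Proof of Theorem 5.1.** Put $\gamma=64\epsilon\le1/2$ and $\omega=(1+\gamma)/2$. Teammates $1,\dots,m-1$ are *workers*. Teammate $m$ is the *paymaster*: it plays a bit, and that bit is the payoff. Certain joint actions, specified below, are *wins*.

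The paymaster has one binary feature, *idle* or *busy*, and starts idle. When idle it plays $0$, and a win makes it busy. When busy it plays $1$ with probability $1-1/H$, and playing $0$ makes it idle.

In each construction, the probability of a win at step $s$, given the history and $a_s$, will be $\omega_s/H$ for some $\omega_s\le\omega$. Put

$$y=\frac{H-1}{1+\omega},\qquad g=\frac{\omega y}{H},\qquad h(\text{idle})=0,\qquad h(\text{busy})=y.$$

The conditional mean of $u_s+h(\eta_{s+1})-h(\eta_s)$ is $g$ when the paymaster is busy, and $g-(\omega-\omega_s)y/H$ when it is idle. We have $y/H\ge1/4$, $h(\eta_1)=0$ and $h\ge0$. Hence every agent satisfies

$$\mathbb E\sum_{s\le t}(g-u_s)\ \ge\ \tfrac14\sum_{s\le t}\mathbb E\big[\mathbf 1\{\text{idle at }s\}(\omega-\omega_s)\big]. \tag{8}$$

The probability $q_s$ of being busy at step $s$ satisfies $q_1=0$ and $q_{s+1}\le1/H+(1-2/H)q_s$. By induction, the paymaster is idle with probability at least $1/2$ at every step.

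*(a)* Let $k=\lfloor(B-2)/4\rfloor$. A worker's action consists of a flag bit together with either a blank or a symbol $(\ell,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$. This makes $2(2k+1)\le B$ actions.

A worker is either asleep or in one of $N-1$ positions. It advances one position per step, raises its flag exactly when in the last position, and then falls asleep. A raised flag puts the next worker, in cyclic order, in position $1$. Initially worker $1$ is in position $1$ and the others are asleep. These features have the Markov property. On possible histories exactly one worker is awake, and play cycles through $R=(m-1)(N-1)$ slots.

Sleeping workers show blanks. In slot $z$, the awake worker shows $(\ell,\sigma)$ with probability $(1+\gamma\sigma\theta_{z,\ell})/(2kH)$, and otherwise shows a blank. The family of teams is indexed by $\theta\in\{\pm1\}^{R\times k}$.

The agent plays $a\in\{\pm1\}^k$, and wins if some worker shows a symbol $(\ell,a_\ell)$. Thus $\omega-\omega_s$ is $\gamma$ times the fraction of coordinates with $a_{s,\ell}\ne\theta_{z,\ell}$. Playing $a=\theta_z$ shows that $h$ is a certificate with value $g$ and span $H$.

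Let $t\le kHR/(24\gamma^2)$, and draw $\theta$ uniformly. Fix a step $s\le t$, its slot $z$, and a coordinate $\ell$. Condition on all entries of $\theta$ except $\theta_{z,\ell}$. Let $\Pr_+$ and $\Pr_-$ be the laws of $(\eta_s,a_s)$ under the two values of that entry.

Slot $z$ has occurred at most $t/R$ times before step $s$. Each occurrence contributes

$$\frac{\gamma}{kH}\ln\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}{kH}$$

to the KL divergence between the two laws. By Pinsker's inequality, their total variation distance is at most $1/4$. So the probability of being idle with $a_{s,\ell}\ne\theta_{z,\ell}$ is

$$\tfrac12\big[\Pr\nolimits_+(\text{idle},\,a_{s,\ell}=-1)+\Pr\nolimits_-(\text{idle},\,a_{s,\ell}=+1)\big]\ \ge\ \tfrac12\big[\Pr\nolimits_+(\text{idle})-\tfrac14\big]\ \ge\ \tfrac18 .$$

By (8), the expected shortfall, averaged over $\theta$, is at least $\gamma t/32=2\epsilon t$. Since $kR\ge mNB/36$, part (a) follows.

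*(b) and (c).* Let $S=\{1,\dots,N-1\}$ for (b), and let $S$ be the set of $d$-element subsets of $\{1,\dots,n\}$ for (c). The agent's actions are the $R=(m-1)|S|\ge8$ pairs $(j,\sigma)$ of a worker and an element of $S$.

For (b), worker $j$ has one feature. It equals $\sigma$ if the agent's previous action was $(j,\sigma)$, and equals $0$ if that action did not name $j$. For (c), worker $j$ has $n$ binary features. They form the indicator vector of $\sigma$ if the previous action was $(j,\sigma)$, and are all $0$ otherwise. All these features start at $0$ and have the Markov property.

The family of teams is indexed by an action $z=(j^*,\sigma^*)$. Each worker plays $1$ with probability $1/(2H)$, except that $j^*$ does so with probability $\omega/H$ on steps that immediately follow the action $z$. A win occurs when the worker named in the current action plays $1$.

The workers other than $j^*$ have no relevant features. So in (b) the numbers of relevant values sum to $(m-2)+N+2=m+N$. In (c), worker $j^*$ depends only on the $d$ features indexed by $\sigma^*$.

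For a certificate, lower $h$ by $\gamma y/(2H)$ at idle histories that do not end with the agent playing $z$, and then shift it to be nonnegative. Always playing $z$ verifies (2) with value $g$, and the span is at most $H$.

Let $t\le HR/(32\gamma^2)$, and let $n_z$ count the steps $s\le t$ that immediately follow the action $z$. Let $\mathbb E_0$ refer to the team with no exceptional worker, and $\mathbb E_z$ to team $z$. The KL divergence from Bernoulli$(p)$ to Bernoulli$(q)$ is at most $(p-q)^2/(q(1-q))$. Hence the divergence from the first team's law of play to that of team $z$, over $t$ steps, is at most $\gamma^2\,\mathbb E_0n_z/H$. Pinsker's inequality, Jensen's inequality and $\sum_zn_z\le t$ give

$$\frac1R\sum_z\mathbb E_zn_z\ \le\ \frac tR+t\sqrt{\frac{\gamma^2t}{2HR}}\ \le\ \frac t4 .$$

So for some $z$, the expected number of idle steps that do not immediately follow $z$ is at least $t/2-t/4=t/4$. Each such step has $\omega-\omega_s=\gamma/2$. By (8), the expected shortfall is at least $\gamma t/32=2\epsilon t$. ∎

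**Proof of Proposition 5.2.** Each teammate plays a bit. The agent names a set $S$ of $m/2$ teammates, and the payoff is the parity of their bits. A uniformly random set $M$ of $m/2$ teammates toss fair coins. Naming $M$ earns $1/2$ in expectation, whatever the others do.

If $S\ne M$, then $S$ contains a teammate outside $M$. The teammates outside $M$ then choose uniformly among their joint actions that make the parity on $S$ even. The payoff is $0$, and $b$ is uniform over all vectors with even parity on $S$. This distribution does not depend on $M$.

Until the agent first names $M$, its choices can therefore be coupled with a sequence that is independent of $M$. So it names $M$ within $t$ steps with probability at most $t/\binom m{m/2}$, and otherwise its return is $0$. Some fixed $M$ attains this bound on the expected return. ∎
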